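# Conjunctive Query Containment under Description Logic Constraints on Overlapping Sets of Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number restrictions of the description logic DLR group the tuples of a relation by one component. Database constraints often group them by several components, and admitting all such groupings makes reasoning undecidable.

We ask which families of sets of components can be admitted while query containment stays decidable. We consider unions of conjunctive queries, schemas without Kleene star, and databases that may be finite or infinite.

Say that two sets *cross* if they meet and neither contains the other. We prove that containment is decidable exactly when any two sets of the family that cross a third one meet it in the same set. Decidability holds for arbitrary number restrictions on the admitted sets. Undecidability needs only typed inclusion dependencies on them, and no inequalities in the queries. The same criterion governs query answering. It does not govern logical implication: we give a family for which implication is decidable and containment is not.

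## 1. Introduction

A query is contained in another under a schema if its answers are among those of the other in every database that satisfies the schema. Calvanese, De Giacomo and Lenzerini [2005] proved this problem decidable for unions of conjunctive queries and schemas in $\mathcal{DLR}_{reg}$, a description logic with $n$-ary relations.

Their logic expresses typed inclusion dependencies between whole relations, and inclusion dependencies and number restrictions on single components. It does not treat sets of components of intermediate size, although these are common in conceptual modelling (see, e.g., [Chen 2026]). The omission matters to their method, which turns each tuple into a node linked to its components and then unravels the resulting graph. A constraint that makes two tuples share two components forces a cycle in this graph.

Some limit is necessary, since implication of functional and inclusion dependencies is undecidable [Mitchell 1983; Chandra and Vardi 1985]. Several sufficient conditions for decidability are known. Cosmadakis and Kanellakis [1984] treat typed inclusion dependencies with acyclic functional dependencies. Calvanese et al. [2001] add identification constraints and non-unary functional dependencies to DLR. Amarilli and Benedikt [2015] combine counting on binary relations with certain higher-arity rules that export one variable.

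The closest work is that of Artale et al. [2017], who extend DLR with counting projections, and also with renaming and objectification, which we do not consider. They decide satisfiability and implication under conditions that forbid two projections of a relation to cross. Crossing sets can simulate nominals, so the theorem of Rudolph and Glimm [2010] is also relevant. It states that entailment of unions of conjunctive queries is decidable for binary relations with nominals, inverses and counting.

We ask for the exact boundary: *on which families of sets of components can constraints be allowed, if containment is to remain decidable?* Call a family *flat* if any two of its sets that cross a third one meet it in the same set. For schemas without Kleene star, over arbitrary databases, we obtain the following results.

1. For every flat family, containment is decidable under arbitrarily nested number restrictions on its sets.
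2. For every other family, containment is undecidable, even if only typed inclusion dependencies on its sets are added to DLR.
3. For one family that is not flat, logical implication is nevertheless decidable.
4. Query answering has the same boundary as containment.

Section 2 defines the setting. Section 3 proves decidability, and Section 4 proves undecidability and the separation from implication. Section 5 treats query answering, and Section 6 concludes.

## 2. Schemas and Queries in DLR(F)

### 2.1 Schemas

Let $[n]=\{1,\dots,n\}$. A *family* $F$ gives, for each arity $2\le n\le n_{max}$, a set $F_n$ of nonempty subsets of $[n]$ that includes $[n]$ and all singletons. Concepts and $n$-ary relations of DLR($F$) are built as follows, with $i\in[n]$, $I\in F_n$ and $k\ge0$:

$$C::=\top_1\mid A\mid\neg C\mid C\sqcap C\mid(\le k\,[i]R)$$

$$R::=\top_n\mid P\mid(i:C)\mid\neg R\mid R\sqcap R\mid(\le k\,[I]R).$$

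An interpretation with domain $\Delta$ assigns to $\top_n$ a subset of $\Delta^n$ that contains all $n$-ary relations. Negation of relations is relative to $\top_n$. The relation $(i:C)$ consists of the $t\in\top_n$ with $t_i\in C$. The concept $(\le k\,[i]R)$ consists of the objects that are the $i$-th component of at most $k$ tuples of $R$.

Only the last construct is new. Writing $t=_It'$ when $t$ and $t'$ agree on $I$, it denotes

$$\{t\in\top_n:\ \text{at most $k$ tuples $t'\in R$ satisfy } t'=_It\}.$$

Without it we have DLR, which is equivalent to $\mathcal{DLR}_{reg}$ without Kleene star.

A *schema* is a finite set of inclusions between concepts or between relations of equal arity. We abbreviate $\neg(\le0\,[i]R)$ by $\exists[i]R$, and $\neg(\le0\,[I]R)$ by $\exists[I]R$. An assertion $P\sqsubseteq\exists[I]P'$ is a *typed inclusion dependency on $I$*. The phrase "$i$ is a key of $R$" stands for the DLR assertion $\top_1\sqsubseteq(\le1\,[i]R)$.

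### 2.2 Queries

A *query* is a union of conjunctive queries whose atoms apply concepts and relations to variables and constants. Distinct constants denote distinct objects. We write $\mathcal S\models q\subseteq q'$ if the inclusion holds in every model of $\mathcal S$, finite or infinite. A model in which it fails is a *counterexample*.

**Definition 2.1.** The family $F$ is *flat* if $J\cap K=J'\cap K$ whenever $J,J',K\in F_n$ and both $J$ and $J'$ cross $K$.

### 2.3 Example

Let OFFER and SOLD have a department, a company and a price as components. Consider

$$\mathrm{SOLD}\sqsubseteq\exists[\{1,2\}]\mathrm{OFFER},\qquad \mathrm{SOLD}\sqsubseteq(\le2\,[\{1,3\}]\mathrm{OFFER}).$$

These say that a department is sold only to a company that made an offer for it, and only at a price that at most two companies offered for it. The two sets cross, but they form a flat family. Flatness is lost if $\{2,3\}$ is admitted too.

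More generally, a family of pairs is flat exactly when the pairs are the edges of a disjoint union of stars. The family $\{1,2,3\},\{1,2,4\},\{1,5\}$ fails in a different way: the last two sets meet the first in different but nested sets.

## 3. Checking Query Containment

In this section $F$ is flat. We turn any counterexample into one of finite treewidth. To do so we cut its reification into blocks, rebuild each block as a forest plus finitely many nodes, and join the results in a tree. All arities are treated at once, and we leave $n$ implicit.

### 3.1 The Structure of Flat Families

We call the members of $F_n$ *sorts*. A sort is *solid* if it crosses no sort. The *trace* of a non-solid sort is its intersection with any sort that crosses it.

**Lemma 3.1.** *If all traces are added to $F_n$, they are solid in the enlarged family. Hence that family is flat and closed under nonempty intersections.*

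*Proof.* Let $T=K\cap K'$, where $K$ and $K'$ cross. Suppose that $J\in F_n$ crosses $T$. Since $J\not\subseteq T$, we may assume $J\not\subseteq K$. Then $J$ crosses $K$, so flatness gives $J\cap K=T$. This contradicts $T\not\subseteq J$.

Now let $T$ meet another trace $L\cap L'$. Both $L$ and $L'$ are comparable with $T$. So either both contain $T$ or one is contained in $T$, and the two traces are comparable. ∎

We assume from now on that the traces have been added. A *cover* is a pair $(L,K)$ of sorts with $K\subsetneq L$ and no sort strictly between them.

For a solid $I\ne[n]$, let $I^+$ be the least sort that properly contains $I$ and is comparable with every sort containing $I$. It exists because the candidates form a chain that includes $[n]$. The *zone* of $I$ is

$$Z(I)=\{K\in F_n: I\subseteq K\subseteq I^+\}.$$

**Lemma 3.2.**

- *(a) Every cover lies in exactly one zone.*
- *(b) For a non-solid $K$ there is exactly one cover $(L,K)$.*
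- *(c) Every chain of covers from $[n]$ down to a solid $I\neq[n]$ passes through $I^+$.*

*Proof.* (a) We first show that each $K\ne[n]$ satisfies $I\subseteq K\subsetneq I^+$ for exactly one solid $I$.

If $K$ is solid, $I=K$ qualifies. Otherwise let $I=K\cap K'$ be its trace. The sort $I^+$ is comparable with the incomparable sorts $K$ and $K'$, and it is not contained in both. So it properly contains both, and $I$ qualifies.

For uniqueness, suppose $I\subsetneq K\subsetneq I^+$. By minimality of $I^+$, some $K'\supseteq I$ crosses $K$. The trace $K\cap K'$ is solid, so it is comparable with every sort containing $I$. By minimality again, it equals $I$.

Finally, if $(L,K)$ is a cover and $I\subseteq K\subsetneq I^+$, then $L$ is comparable with $I^+$, and hence $L\subseteq I^+$.

(b) Two distinct sorts covering $K$ would cross and have trace $K$, making $K$ solid.

(c) Every member of the chain is comparable with $I^+$. ∎

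### 3.2 Reification of a Counterexample

Fix a model $\mathcal I$ of $\mathcal S$ and a tuple $\bar a\in q^{\mathcal I}\setminus q'^{\mathcal I}$. Let $N\geq 1$ exceed all numbers in $\mathcal S,q,q'$. Put $m=n_{max}^2(|q'|+1)$, where $|q'|$ counts the atoms and terms of $q'$. Note that $m\ge4$. *Subexpressions* are those of $\mathcal S,q,q'$.

The *cells* of a sort $K$ with $|K|\ge2$ are the restrictions $t|_K$ of the tuples $t\in\top_n$. Every object is also a cell, of every singleton sort, and $t|_{\{i\}}$ is the object $t_i$. For each cover $(L,K)$ and each cell $e$ of sort $L$, draw an arc labelled $(L,K)$ from $e$ to $e|_K$. Call the resulting graph $M$.

Let $A$ be a finite nonempty set of cells, closed under restriction, that contains the values of the constants and the objects and tuples of a match of $q$ yielding $\bar a$.

We use two finite colourings. The colour $\beta(e)$ records:

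- the sort of $e$, and $e$ itself if $e\in A$;
- the subexpressions that $e$ satisfies, if it is an object or a tuple;
- for each sort $K$ of $e$ and each relation subexpression $R$, the number of $t\in R$ with $t|_K=e$, truncated at $N$.

The colour $\chi(e)$ records $\beta(e)$. It also records which pointed, $\beta$-coloured, arc-labelled graphs with at most $m$ nodes map homomorphically to $M$ with the point sent to $e$.

For a zone $Z=Z(I)$ and a cell $c$ of sort $I$, the *$Z$-block with apex $c$* consists of the cells with sort in $Z$ that restrict to $c$, and the arcs between them with labels in $Z$. A cell with sort in $Z$ lies in exactly one $Z$-block.

We say that $Z$ *determines* a sort $L$ if $|L|\ge2$ and all covers $(L,K)$ lie in $Z$. In a $Z$-block, a cell of such a sort is determined by the targets of its arcs.

### 3.3 Rebuilding a Block

A block cannot simply be unravelled, since its apex must remain unique. The next lemma plays the role that the forest models with finitely many new nominals play in [Rudolph and Glimm 2010]. Its proof uses the sunflower argument of Erdős and Rado [1960].

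**Lemma 3.3.** *Let $B$ be a block of the zone $Z=Z(I)$, and let $A_0\subseteq B$ be finite. There is a countable $\chi$-coloured graph $B'$, called a piece, that contains the subgraph of $B$ on $A_0$ and the apex, and has the following properties.*

- *(a) Deleting finitely many nodes leaves a forest. The apex is the only node of sort $I$. A node of sort $L$ has exactly one outgoing arc for each cover $(L,K)$ in $Z$, and this arc leads to a node of sort $K$.*
- *(b) For every node there is a cell of $B$ of the same colour that has, for each label and each source colour, the same number of incoming arcs, truncated at $N$.*
- *(c) Every subgraph with at most $m$ nodes has a $\chi$-preserving homomorphism to $B$ that fixes its nodes in $A_0$.*
- *(d) Distinct nodes of a sort determined by $Z$ differ in the target of some arc.*

*Proof.* **Ports.** For each cell $e$, label $f$ and colour $\gamma$, consider the $f$-arcs that enter $e$ from cells of colour $\gamma$. Choose and number $N$ of them, or all of them if there are fewer.

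The *ports* of $e$ are of two kinds. The label $f$ of an outgoing arc is a port leading to its target. A triple $(f,\gamma,s)$ is a port leading to the source of the $s$-th chosen arc. A chosen arc thus gives a port at each end, and we call these ports *opposite*. An unchosen arc gives a port only at its source.

Let $\lambda(e)$ record the colour of $e$, its ports, and the name of the opposite of each port that has one. For a word $w$ of ports, $e\cdot w$ is the cell reached by following $w$, if possible. The *$j$-shape* of $e$ is the map $w\mapsto\lambda(e\cdot w)$ on words of length at most $j$. There are finitely many $m$-shapes.

**Substitutes.** A *pattern* $(\sigma,p)$ consists of an $m$-shape $\sigma$ and a partial map $p$ from $\operatorname{dom}\sigma$ to $B$. A cell $e$ *fits* the pattern if it has shape $\sigma$ and $e\cdot w=p(w)$ for all $w\in\operatorname{dom}p$. The pattern is *rich* if $\varepsilon\notin\operatorname{dom}p$ and, for every finite $Y\subseteq B$, some fitting cell $e$ satisfies

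$$e\cdot w\notin Y\quad\text{for all }w\in\operatorname{dom}\sigma\setminus\operatorname{dom}p.\tag{1}$$

Start with all patterns $(\sigma,\emptyset)$. If a pattern with $\varepsilon\notin\operatorname{dom}p$ is not rich, take a set $Y$ witnessing this. Replace the pattern by its finitely many extensions by one pair $w\mapsto y$ with $y\in Y$. Every cell still fits some pattern. Since the domains grow, this process ends with a finite list, in which each pattern is rich or prescribes the value at $\varepsilon$.

Let $H$ consist of $A_0$, the apex, and all values prescribed in this list. Close $H$ under targets of arcs. Then, by increasing sort, add every cell of a sort determined by $Z$ all of whose arcs end in $H$. The set $H$ is finite, and every $d\notin H$ fits a rich pattern.

Let $Y$ consist of $H$ and the cells reached from $H$ by one port. For $d\notin H$, choose a cell $d^*$ that fits the same rich pattern as $d$ and satisfies (1). In particular $d^*\notin Y$.

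Write $e\preceq_jd$ if $e$ and $d$ have the same $j$-shape and, for all $|w|\le j$,

$$e\cdot w\in H\ \Longrightarrow\ d\cdot w=e\cdot w.$$

This relation is a preorder, and $d^*\preceq_md$ by (1). Moreover, if $j\geq1$ and $e\preceq_jd$, then $e\cdot\pi\preceq_{j-1}d\cdot\pi$ for each port $\pi$ of $e$.

**Construction.** Every node $x$ of $B'$ has a *prototype* $e(x)\in B$, whose colour it takes. Start from the subgraph on $H$, with $e(x)=x$, and mark the ports within $H$ as used. Then treat every unused port $\pi$ of every node $x$, putting $d=e(x)\cdot\pi$.

- If $d\in H$, join $x$ to $d$ by an arc with the label and direction of $\pi$.
- Otherwise, create a *child* of $x$ with prototype $d^*$ and join $x$ to it in the same way. If $\pi$ has an opposite, mark that port as used at the child. It exists there because $\lambda(d^*)=\lambda(d)$.

In the first case $x\notin H$, so $e(x)\notin Y$. Hence $\pi$ comes from an unchosen outgoing arc of $e(x)$. The parent relation forms a forest with roots in $H$, and (a) follows.

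For (b), a node $x$ receives one incoming arc for each port $(f,\gamma,s)$ of $e(x)$. Any further incoming $f$-arc from colour $\gamma$ copies an unchosen arc into a cell $d$ with $\lambda(d)=\lambda(e(x))$. In that case $e(x)$ already has $N$ such ports. So the truncated numbers agree.

**Mapping back.** Let $y$ be the descendant of $x$ created along a word $w$ with $|w|\le m$. Then

$$e(y)\preceq_{m-|w|}e(x)\cdot w.$$

This follows by induction, since

$$(e(y)\cdot\pi)^*\preceq_m e(y)\cdot\pi\preceq_{m-|w|-1}e(x)\cdot w\pi.$$

Define $g_x(y)=e(x)\cdot w$ for $x$ and its descendants at depth less than $m$, and let $g_x$ be the identity on $H$. This map preserves colours. It also preserves the arcs within its domain that were made from ports of these nodes. For an arc to a child this holds by definition, and for an arc into $H$ it follows from $\preceq$.

To prove (c), split the given nodes into the components of the forest that they induce. Apply $g_x$ to the component with top node $x$. These maps agree on $H$. Every arc lies within $H$, joins a parent and a child, or was made from a port leading into $H$, so it is preserved.

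**Proof of (d).** Let $L$ be determined by $Z$. First, a node $x\notin H$ of sort $L$ has an arc ending outside $H$. Otherwise let $y$ be its parent. All arcs of $g_y(x)$ would end in $H$, so $g_y(x)\in H$, and $x$ would not have been created.

Suppose now that $x\ne x'$ have sort $L$ and the same targets. If one of them is in $H$, then all targets are in $H$, and so the other is in $H$ too. This is impossible in $B$.

Hence $x,x'\notin H$, and they have a common target $z\notin H$, say under the label $f$. Both are neighbours of $z$ in the forest. All their other targets lie in $H$, since the forest has no cycle.

Let $y$ be the parent of the topmost of $x,z,x'$. These three nodes have depth at most $3<m$ below $y$. So $g_y(x)$ and $g_y(x')$ have the same targets, and are equal.

At least one of the two nodes, say $x'$, is a child of $z$, created from a port $\pi=(f,\gamma,s)$. If $x$ is also a child, it comes from a different triple with label $f$. The two ports lead from $g_y(z)$ to different cells, a contradiction. If $x$ is the parent of $z$, then $g_y(x)=g_y(z)\cdot\pi$, so $\pi$ is opposite to the port $f$ of $g_y(x)$. Since $\lambda(e(x))=\lambda(g_y(x))$, the port $\pi$ was marked as used when $z$ was created. So $x'$ was never created, again a contradiction. ∎

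### 3.4 Assembly and Correctness

For each of the finitely many blocks $B$ that meet $A$, take a piece with $A_0=A\cap B$. These *initial* pieces share their nodes in $A$ and are otherwise disjoint.

For each colour $\gamma$ of $\chi$ and each zone $Z$ containing its sort, fix a cell $e$ of colour $\gamma$. Fix also a piece for the $Z$-block of $e$, with $A_0=\{e\}$. Whenever a node $x$ of colour $\gamma$ lies in no $Z$-piece, attach a fresh copy of this piece, identifying $e$ with $x$.

In the limit $M'$, every node lies in exactly one piece for each zone containing its sort. Two pieces share at most one node unless both are initial. We call the nodes of sort $[n]$ *tuple nodes*.

**Lemma 3.4.**

- *(i) All paths from a tuple node $x$ to a node of sort $K$ end in the same node, written $x|_K$.*
- *(ii) For tuple nodes, $x|_K=x'|_K$ if and only if $x|_{\{i\}}=x'|_{\{i\}}$ for all $i\in K$.*
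- *(iii) Let $y$ have sort $K$. The number of tuple nodes $x$ with $x|_K=y$ whose colour lists $R$, truncated at $N$, is the number recorded in $\beta(y)$.*
- *(iv) Every subgraph of $M'$ with at most $m$ nodes has a $\beta$-preserving homomorphism to $M$.*

In (i), the sort at which a path ends is read from its last label.

*Proof.* (i) Use downward induction on $K$. For non-solid $K$, apply Lemma 3.2(b). For solid $K\neq[n]$, each path passes through $x|_{K^+}$ by Lemma 3.2(c). It then stays in the $Z(K)$-piece of that node, and so ends at its apex.

(ii) One direction follows from (i). For the other, use upward induction on $K$, the singleton case being trivial. By the hypothesis, $x|_K$ and $x'|_K$ have the same targets. If one zone determines $K$, they lie in a common piece of that zone, and Lemma 3.3(d) applies. Otherwise they lie together in two different pieces, and hence are equal or both in $A$. Cells of $A$ with the same sort and targets are equal.

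(iii) Use downward induction on $K$, the case $K=[n]$ being trivial. Fix a cover $(L,K)$. By (i), the number in question is the truncated sum of the corresponding numbers at the sources of the $(L,K)$-arcs into $y$. By induction, it depends only on the truncated number of sources of each colour. The same sum rule holds in $M$, so Lemma 3.3(b) gives the claim.

(iv) Regard the union of the initial pieces as one root piece. It satisfies Lemma 3.3(c), because the maps for its parts fix $A$. Every other piece is a child of the piece in which its attachment node was created.

Let $X$ be the given subgraph, and let $X_P$ be its part in the piece $P$ and below. Working upwards, we find a $\beta$-preserving homomorphism on $X_P$ that preserves $\chi$ on $X\cap P$.

Take $h$ on $X\cap P$ from Lemma 3.3(c). Let a child $P'$ be attached at $x$, with homomorphism $h'$ on $X_{P'}$. If $x\notin X$, use $h'$ as it is. If $x\in X$, then $\chi(h'(x))=\chi(x)=\chi(h(x))$. By the definition of $\chi$, the graph $X_{P'}$ then has a $\beta$-preserving homomorphism sending $x$ to $h(x)$. The union of these maps is as required. ∎

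**Theorem 3.5.** *Let $F$ be flat. If $\mathcal S\not\models q\subseteq q'$ in DLR($F$), there is a countable counterexample of finite treewidth.*

*Proof.* Define $\mathcal I'$ on the object nodes of $M'$. A tuple node $x$ contributes the tuple $(x|_{\{1\}},\dots,x|_{\{n\}})$ to $\top_n$. By (ii), distinct tuple nodes contribute distinct tuples. Atomic concepts and relations are read from the colours, and constants keep their values in $A$.

By induction on subexpressions, each object or tuple satisfies exactly those that its colour lists. The atomic and Boolean cases are immediate, and $(\le k\,[i]R)$ follows from (iii). For $(i:C)$ and $(\le k\,[I]R)$, apply (iv) to a path from $x$ to $x|_I$, taking $I=\{i\}$ in the first case. This shows that $\beta(x)$ and $\beta(x|_I)$ are the colours of a tuple of $\mathcal I$ and of its restriction. The induction hypothesis, (ii) and (iii) then give the claim.

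Thus $\mathcal I'$ is a model of $\mathcal S$, and $A$ witnesses $\bar a\in q^{\mathcal I'}$.

Suppose that $q'$ has a match in $\mathcal I'$ yielding $\bar a$. Take its objects, its tuple nodes, and one path from each tuple node to each of its components. This subgraph has at most $m$ nodes, so (iv) maps it to $M$. The map fixes $A$, whose cells have unique colours in $M$. Hence $\bar a\in q'^{\mathcal I}$, a contradiction.

There are finitely many pieces up to isomorphism, each of finite treewidth. Outside $A$ they are joined at single nodes along a tree. So $M'$ has finite treewidth. In a tree decomposition of $M'$, replace each node by the boundedly many objects reachable from it. The nodes that reach a given object form a connected set, so the result is a tree decomposition of $\mathcal I'$. ∎

**Theorem 3.6.** *If $F$ is flat, query containment in DLR($F$) is decidable.*

*Proof.* The counterexamples are the models of a first-order sentence, so containment is semi-decidable. Given a first-order sentence and a number $w$, it is decidable whether the sentence has a countable model of treewidth at most $w$ [Courcelle 1989]. By Theorem 3.5, trying $w=1,2,\dots$ semi-decides non-containment. ∎

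## 4. Undecidability of Containment for Families That Are Not Flat

Let $J$ and $J'$ cross $K$, with $J\cap K\ne J'\cap K$. The two intersections are either nested or incomparable, and we give a reduction for each case. All relations have the arity $n$ of these sets.

### 4.1 Nested Intersections

Assume $J\cap K\subsetneq T$, where $T=J'\cap K$. Choose components

$$g\in J\cap K,\qquad c\in T\setminus J,\qquad p\in J\setminus K.$$

Write $\langle T\rangle R$ for $\exists[K]\exists[J']R$. A tuple in $\langle T\rangle R$ agrees on $T$ with a tuple of $R$. The converse holds when $\top_n=\Delta^n$: take the intermediate tuple that follows the first tuple on $K$ and the second elsewhere.

We reduce from the undecidable problem of tiling $\mathbb N\times\mathbb N$ with tile types $D_1,\dots,D_r$, subject to adjacency relations *Hor* and *Ver* [Berger 1966]. Calvanese et al. [2005] enforce a grid with an inequality, and Rudolph [2016] does so with nominals and path queries. Our queries have neither inequalities nor paths.

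Instead we build a sequence of *hubs*, each owning a row of *squares* that point to hubs. A hub *sees* the hubs to which its squares point. The query will force each row to run through the earlier hubs in order.

In the schema $\mathcal S$, both $c$ and $p$ are keys of Hub and of Succ, and $g$ is a key of Zero. The other assertions are:

$$\begin{aligned}
\mathrm{Zero}&\sqsubseteq\mathrm{Hub}\\
\mathrm{Hub}&\sqsubseteq\langle T\rangle\mathrm{Succ}\\
\mathrm{Succ}&\sqsubseteq\langle T\rangle\mathrm{Hub}\sqcap\exists[J](\mathrm{Hub}\sqcap\neg\mathrm{Zero})\\
\mathrm{Hub}\sqcap\neg\mathrm{Zero}&\sqsubseteq\exists[J]\mathrm{Succ}\sqcap\langle T\rangle(\mathrm{Sq}\sqcap\exists[J]\mathrm{Zero})\\
\mathrm{Sq}&\sqsubseteq\exists[J]\mathrm{Hub}\sqcap(D_1\sqcup\dots\sqcup D_r)\\
\mathrm{Sq}\sqcap\neg\mathrm{Last}&\sqsubseteq\exists[K](\mathrm{Link}\sqcap\exists[J']\mathrm{Sq}).
\end{aligned}$$

In the following abbreviations, letters stand for tuples of variables. Equalities are expressed by sharing variables, and auxiliary variables are fresh at each use.

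$$\begin{aligned}
\mathit{succ}(u,v)&:\ \mathrm{Hub}(u)\wedge\mathrm{Succ}(s)\wedge\mathrm{Hub}(v)\wedge u_c=s_c\wedge s_p=v_p\\
\mathit{in}(y,u)&:\ \mathrm{Sq}(y)\wedge\mathrm{Hub}(u)\wedge y_c=u_c\\
\mathit{to}(y,v)&:\ \mathrm{Sq}(y)\wedge\mathrm{Hub}(v)\wedge y_p=v_p\\
\mathit{sees}(u,v)&:\ \mathit{in}(y,u)\wedge\mathit{to}(y,v)\\
\mathit{next}(y,y')&:\ \mathrm{Sq}(y)\wedge\mathrm{Link}(z)\wedge\mathrm{Sq}(y')\wedge y=_Kz\wedge z=_{J'}y'.
\end{aligned}$$

Let $q()\leftarrow(\exists[g]\mathrm{Zero})(x)$. Let $q'$ be the union of the following Boolean queries.

- (Q1) $\mathrm{Last}(y)\wedge\mathit{in}(y,u)\wedge\mathit{to}(y,v)\wedge\mathit{succ}(u',u)\wedge\mathit{sees}(u',v)$.
- (Q2) $\mathit{next}(y,y')\wedge\mathit{to}(y,v)\wedge\mathit{to}(y',v')\wedge\mathit{succ}(u,v')\wedge\mathit{sees}(u,v)$.
- (Q3) $\mathit{next}(y,y')\wedge\mathit{to}(y,v)\wedge\mathit{to}(y',v')\wedge\mathit{succ}(v,u)\wedge\mathit{sees}(u,v')$.
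- (Q4) $\mathit{next}(y,y')\wedge D(y)\wedge D'(y')$, for each $(D,D')\notin\mathit{Hor}$.
- (Q5) $\mathit{in}(y,u)\wedge\mathit{in}(y',u')\wedge\mathit{succ}(u,u')\wedge\mathit{to}(y,v)\wedge\mathit{to}(y',v)\wedge D(y)\wedge D'(y')$, for each $(D,D')\notin\mathit{Ver}$.

**Theorem 4.1.** *A tiling exists if and only if $\mathcal S\not\models q\subseteq q'$.*

*Proof.* "⇒" Let $\Delta=\mathbb N$ and $\top_n=\Delta^n$. Let $[l,e,j]$ be the tuple with value $0$ on $J\cap K$, value $l$ on $T\setminus J$, value $e$ on $K\setminus T$, and value $j$ outside $K$. Two such tuples agree on $J$, $T$, $K$ or $J'$ exactly when they have the same $j$, $l$, $(l,e)$ or $(l,j)$, respectively. Put

$$\mathrm{Hub}=\{[l,0,l]\},\quad\mathrm{Zero}=\{[0,0,0]\},\quad\mathrm{Succ}=\{[l,0,l+1]\},$$

$$\mathrm{Sq}=\{[l,j,j]:j<l\},\quad\mathrm{Last}=\{[j+1,j,j]\},\quad\mathrm{Link}=\{[l,j,j+1]\}.$$

Give the square $[l,j,j]$ the tile at position $(j,l)$. This is a model of $\mathcal S$ in which $q$ holds. A match of (Q1), (Q2) or (Q3) would make a hub see itself, whereas hub $l$ sees only the hubs $j<l$. A match of (Q4) or (Q5) would violate adjacency.

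"⇐" Take a counterexample and a tuple $h_0\in\mathrm{Zero}$. Let $W$ be the set of hubs that agree with $h_0$ on $g$. The component $g$ lies in $J$, $J'$ and $K$, so all witnesses required by the schema preserve its value.

By the keys, $h_0$ is the only Zero tuple in $W$, and $\mathit{succ}$ is a bijection from $W$ onto $W\setminus\{h_0\}$. Hence $h_0$ and its iterated successors $h_1,h_2,\dots$ are pairwise distinct.

*Claim.* For every $j$ and every $u\in W\setminus\{h_0,\dots,h_j\}$, there are squares $y_0,\dots,y_j$ that agree with $u$ on $T$, are consecutive under $\mathit{next}$, and satisfy $\mathit{to}(y_l,h_l)$ for all $l\le j$. In particular, $u$ sees $h_0,\dots,h_j$.

For $j=0$, use the fourth assertion and the key of Zero.

Assume the claim for $j$. Let $u\in W\setminus\{h_0,\dots,h_{j+1}\}$, with squares $y_0,\dots,y_j$. The predecessor of $u$ is not among $h_0,\dots,h_j$, so it sees $h_j$. Since (Q1) is false, $y_j\notin\mathrm{Last}$. The last two assertions therefore give a next square $y_{j+1}$, which agrees with $u$ on $T$ and points to some $v'\in W$.

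- If $v'\notin\{h_0,\dots,h_{j+1}\}$, the predecessor of $v'$ sees $h_j$, and (Q2) is true.
- If $v'\in\{h_0,\dots,h_j\}$, then $h_{j+1}$ sees $v'$, and (Q3) is true.

So $v'=h_{j+1}$, which proves the claim.

For each $l\ge1$, apply the claim to $h_l$ to obtain squares $y^l_0,\dots,y^l_{l-1}$. Place a tile type of $y^l_j$ at position $(j,l)$. Since (Q4) and (Q5) are false, this correctly tiles $\{(j,l):j<l\}$. That region contains arbitrarily large square grids, so König's lemma gives a tiling of $\mathbb N\times\mathbb N$. ∎

### 4.2 Incomparable Intersections

Now choose $i\in(J\cap K)\setminus J'$ and $i'\in(J'\cap K)\setminus J$. We store counters as sizes of equivalence classes, as Pratt-Hartmann [2015] does for two-variable counting logic with two equivalences.

A two-counter machine has transitions $\delta=(s,z,d,s')$. Such a transition applies in state $s$ when $z\subseteq\{1,2\}$ is the set of nonzero counters. It adds $d\in\{-1,0,1\}^2$ to the counters, never decrementing a zero, and enters $s'$. It is undecidable whether there is an infinite run from $(s_0,0,0)$ [Minsky 1967].

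We use pairwise disjoint concepts $S_s$ for the states. For $e\in\{0,1\}$ and $r\in\{1,2\}$, we use relations $L_e$ of *leaders* and $T_{e,r}$ of *tokens*. The index $e$ is $0$ before a step and $1$ after it. Put

$$\mathrm{Gain}_r=T_{1,r}\sqcap\neg\exists[J]T_{0,r},\qquad\mathrm{Loss}_r=T_{0,r}\sqcap\neg\exists[J]T_{1,r}.$$

Let the concept $Z_\delta$ say that $\exists[i']T_{0,r}$ holds exactly for $r\in z$. Let $U_\delta$ say that, for each $r$, an object is the $i$-th component of exactly $\max(d_r,0)$ tuples of $\mathrm{Gain}_r$ and exactly $\max(-d_r,0)$ tuples of $\mathrm{Loss}_r$.

The schema makes $i$ and $i'$ keys of both $L_e$, and asserts

$$L_0\sqsubseteq\bigsqcup_{\delta=(s,z,d,s')}\Big((i':S_s\sqcap Z_\delta)\sqcap(i:U_\delta)\sqcap\exists[J]\big(L_1\sqcap(i':S_{s'})\big)\Big),$$

$$L_1\sqsubseteq\exists[J']L_0,\qquad T_{e,r}\sqsubseteq\exists[K]L_e\sqcap\exists[J']T_{1-e,r}.$$

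There are two cases. If there are components $a\in J\setminus(K\cup J')$ and $a'\in J'\setminus(K\cup J)$, we also make both of them keys of every $T_{e,r}$. Otherwise, by symmetry, we assume that the sets were named so that $J\setminus K\subseteq J'$.

Finally, put $C_0=S_{s_0}\sqcap\exists[i']L_0\sqcap\neg\exists[i']T_{0,1}\sqcap\neg\exists[i']T_{0,2}$.

**Theorem 4.2.** *The machine has an infinite run if and only if $C_0$ is nonempty in some model of the schema.*

*Proof.* "⇒" Let $v_r(l)$ be the value of counter $r$ at time $l$. Take $\Delta=\mathbb N^2$ and $\top_n=\Delta^n$. Define a tuple $w(h,x)$ of pairs as follows.

- The first coordinate is $0$ on $J\cap J'$, is $\lfloor h/2\rfloor$ on $J\setminus J'$, is $\lceil h/2\rceil$ on $J'\setminus J$, and is $h$ elsewhere.
- The second coordinate is $0$ on $K$ and $x$ outside $K$.

Two such tuples agree on $K$, $J$ or $J'$ exactly when they have the same $h$, $(\lfloor h/2\rfloor,x)$ or $(\lceil h/2\rceil,x)$, respectively.

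For $h\equiv e\pmod2$, put $w(h,0)$ in $L_e$, and put $w(h,x)$ in $T_{e,r}$ for $1\le x\le v_r(\lceil h/2\rceil)$. Put $(l,0)$ in $S_s$ when $s$ is the state at time $l$. All assertions hold, and $(0,0)\in C_0$.

"⇐" The *$r$-tokens* of a leader $\ell\in L_e$ are the tuples of $T_{e,r}$ that agree with it on $K$. Any tuple of $T_{e,r}$ that agrees with $\ell$ on $i$ or on $i'$ is such a token, because it has a leader and these components are keys. Let $v_r(\ell)$ be the number of distinct restrictions of the $r$-tokens of $\ell$ to $J\setminus K$.

Starting from $C_0$, the assertions give leaders

$$\ell_0=_J\ell_0'=_{J'}\ell_1=_J\ell_1'=_{J'}\cdots$$

with $\ell_l\in L_0$, $\ell'_l\in L_1$ and $v_r(\ell_0)=0$. They also give a transition $\delta_l$ for each $l$. The states of successive transitions match, since the $S_s$ are disjoint. The concept $Z_{\delta_l}$ makes the zero tests correct.

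A token of $\ell_l$ and a token of $\ell'_l$ agree on $J$ exactly when they agree on $J\setminus K$. So $U_{\delta_l}$ gives $v_r(\ell'_l)=v_r(\ell_l)+d_r$.

Every $r$-token of $\ell'_l$ agrees on $J'$ with an $r$-token of $\ell_{l+1}$, and conversely. If $J\setminus K\subseteq J'$, the two leaders therefore have the same set of restrictions. In the other case, the key $a'$ makes this correspondence a bijection, and the key $a$ makes $v_r$ equal to the number of tokens. Either way $v_r(\ell_{l+1})=v_r(\ell'_l)$. Thus the $\delta_l$ form an infinite run. ∎

### 4.3 The Dichotomy

**Theorem 4.3.** *For every family $F$, the following are equivalent.*

1. *$F$ is flat.*
2. *Query containment is decidable in DLR($F$).*
3. *Containment of DLR queries is decidable under schemas that consist of DLR assertions and typed inclusion dependencies on sets of $F$.*

*Proof.* Theorem 3.6 shows that (1) implies (2), and (3) is a special case of (2).

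Suppose that $F$ is not flat. Then Theorem 4.1 or Theorem 4.2 shows that containment of Boolean queries is undecidable. In the latter case, take $q()\leftarrow C_0(x)$ and an unsatisfiable $q'$. Both reductions use the new construct only in the form $\exists[I]R$.

Eliminate these occurrences from the inside out. Take fresh relations $P$ and $X$, assert $P\sqsubseteq R$, $R\sqsubseteq P$ and $X\sqsubseteq\exists[I]P$, and replace the occurrence by $X$. Add to $q'$ the disjunct

$$(\neg X)(x)\wedge P(y)\wedge x=_Iy.$$

The new assertions hold and this disjunct is false exactly when $P=R$ and $X=\exists[I]R$. So the existence of a counterexample is unchanged, and (3) fails. ∎

In Section 4.2 the right-hand query played no part. In Section 4.1 it cannot, in general, be dispensed with.

**Theorem 4.4.** *Let all relations have arity 6, and let $F_6$ consist of $[6]$, the singletons, $\{1,2,3\}$, $\{1,2,4\}$ and $\{1,5\}$. Then it is decidable whether a schema implies an inclusion assertion, but query containment is undecidable.*

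*Proof.* The family is not flat, so only the first part needs proof. Put

$$I_1=\{1\},\ \ I_2=\{1,2\},\ \ I_3=\{1,2,3\},\ \ I_4=\{1,2,4\},\ \ I_5=\{1,5\},\ \ I_6=[6].$$

The *profile* of a set of tuples gives, for $\top_6$ and each relation subexpression of the input, the number of members satisfying it, truncated at $N$.

An *object type* lists atomic concepts and, for each $i$, the profile of the tuples having the object in position $i$. A *tuple type* lists six object types and, for each $i$, the profile of the $=_{I_i}$-class of the tuple. The sixth profile says which subexpressions the tuple itself satisfies. We keep only the types whose truth values obey the constructs and the schema.

A *cluster* over a set $U$ of tuple types is a countable set of points labelled by $U$, with partitions $P_1,\dots,P_6$ satisfying two conditions.

- $P_1$ has one class, $P_6$ is discrete, and $P_3$ and $P_4$ refine $P_2$.
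- All points of a $P_i$-class list the same $i$-th object type, and list the actual profile of that class as their $i$-th profile.

For an object type $o$, let $\Pi(o,i)$ be the set of $i$-th profiles of the members of $U$ whose $i$-th object type is $o$. We claim that $O\ne\emptyset$ and $U$ are the sets of types realized in some model if and only if the following hold.

- (A) Every member of $U$ lists only object types in $O$, and occurs in a cluster over $U$.
- (B) For all $o\in O$ and all $i$, the $i$-th profile of $o$ is a finite, possibly empty, truncated sum of members of $\Pi(o,i)$, with at most one summand if $i=1$. Every member of $\Pi(o,i)$ occurs in such a sum.

For necessity, take a countable model and use its $=_{I_1}$-classes as clusters.

For sufficiency, take infinitely many copies of a cluster for each member of $U$, and infinitely many objects of each type in $O$. For each $i$, assign every $P_i$-class to one object of the type it lists. Do this so that each object receives classes from different clusters, whose profiles form a sum as in (B). A back-and-forth enumeration achieves this, since every required kind of class occurs in infinitely many clusters.

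Each point now yields the tuple of the objects assigned to its six classes. Two points agree on $I_i$ exactly when they share a $P_i$-class. So all listed profiles are correct, and induction on subexpressions shows that we have the required model.

Condition (B) is a finite check. For (A), count labels by vectors in $(\mathbb N\cup\{\omega\})^U$. Let $V_i$ be the set of vectors of legal $P_i$-classes, and let $V^*$ denote the set of countable sums of members of $V$. The vectors of clusters are exactly those in

$$V_1\cap V_5^*\cap(V_2\cap V_3^*\cap V_4^*)^*.$$

Represent sets of vectors as images of semilinear sets under $(x,y)\mapsto x+\omega y$. This map is additive, and equality of images is Presburger-definable. Semilinear sets are effectively the Presburger-definable sets [Ginsburg and Spanier 1966], and the finite sums of members of a semilinear set effectively form a semilinear set. So we can compute intersections and the set $W$ of finite sums of members of $V$.

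Moreover, $V^*=W+\omega W$. Indeed, only finitely many summands contribute to the finite coordinates of a countable sum. Each infinite coordinate not yet accounted for is obtained by repeating one of the other summands.

The $V_i$ are defined by thresholds, so (A) is decidable. To decide implication, check whether some pair $(O,U)$ satisfying (A) and (B) contains a type that violates the given assertion. ∎

## 5. Query Answering

An *incomplete database* $\mathcal D$ is a finite set of facts $C(a)$ and $R(\bar a)$. A tuple of constants is a *certain answer* to a query if it is an answer in every model of $\mathcal S$ and $\mathcal D$.

**Corollary 5.1.** *Certain answers are decidable in DLR($F$) if and only if $F$ is flat. If $F$ is not flat, undecidability holds for a single fact, a Boolean query, and schemas as in Theorem 4.3(3).*

*Proof.* A tuple $\bar c$ is a certain answer to $q$ exactly when the conjunction of $\mathcal D$ is contained in $q(\bar c)$ under $\mathcal S$ [Calvanese et al. 2005, Section 5]. So Theorem 3.6 gives decidability.

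In both undecidability proofs, the left-hand query is a single atom $C(x)$, and no constants occur. Containment then holds exactly when $q'$ is certain over $\{C(a)\}$. ∎

## 6. Conclusions

We have determined the families of sets of components on which number restrictions, or just typed inclusion dependencies, can be added to DLR while containment and answering of unions of conjunctive queries remain decidable. Sets may cross, provided that each set is crossed along a single intersection. For at least one family, the obstacle lies in the queries, since reasoning about the schema alone is decidable.

The undecidability results carry over to schemas with Kleene star. The decision procedure relies on first-order completeness and on infinite models. It gives no complexity bound, and it covers neither Kleene star nor containment over finite databases only.

## References

- Amarilli, A. and Benedikt, M. 2015. Combining existential rules and description logics. *IJCAI*. arXiv:1505.00326.
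- Artale, A., Franconi, E., Peñaloza, R. and Sportelli, F. 2017. A decidable very expressive description logic for databases. *ISWC*. arXiv:1707.08468.
- Berger, R. 1966. The undecidability of the domino problem. *Memoirs of the AMS* 66.
- Calvanese, D., De Giacomo, G. and Lenzerini, M. 2001. Identification constraints and functional dependencies in description logics. *IJCAI*.
- Calvanese, D., De Giacomo, G. and Lenzerini, M. 2005. Conjunctive query containment and answering under description logics constraints. arXiv:cs/0507067.
- Chandra, A. K. and Vardi, M. Y. 1985. The implication problem for functional and inclusion dependencies is undecidable. *SIAM J. Comput.* 14.
- Chen, H. 2026. Look here or look across: unified cardinality constraints for n-ary relationships. arXiv:2610.02603.
- Cosmadakis, S. S. and Kanellakis, P. C. 1984. Functional and inclusion dependencies: a graph theoretic approach. *PODS*.
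- Courcelle, B. 1989. The monadic second-order logic of graphs, II: infinite graphs of bounded width. *Math. Systems Theory* 21.
- Erdős, P. and Rado, R. 1960. Intersection theorems for systems of sets. *J. London Math. Soc.* 35.
- Ginsburg, S. and Spanier, E. H. 1966. Semigroups, Presburger formulas, and languages. *Pacific J. Math.* 16.
- Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.
- Mitchell, J. C. 1983. The implication problem for functional and inclusion dependencies. *Information and Control* 56.
- Pratt-Hartmann, I. 2015. The two-variable fragment with counting and equivalence. *Math. Logic Quarterly* 61.
- Rudolph, S. 2016. Undecidability results for database-inspired reasoning problems in very expressive description logics. *KR*.
- Rudolph, S. and Glimm, B. 2010. Nominals, inverses, counting, and conjunctive queries or: why infinity is your friend! *JAIR* 39.
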